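\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\def\eps{\varepsilon}
\def\what{\widehat}
\def\wt{\widetilde}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\SVDr}{\operatorname{SVD}_r}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the near-optimal rate for differentially private low-rank trace regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

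\begin{abstract}
The main theorem of Zha (2024) states that noisy Riemannian gradient descent (DP-RGrad) privately estimates a rank-$r$ matrix from Gaussian measurements at a near-optimal rate. We give a short proof from one net argument and one matrix identity. It needs no restricted isometry theorem, matrix Bernstein inequality or perturbation expansion. The error bound is proved for the original algorithm, with a logarithmic factor removed. Privacy fails for that algorithm as printed. It holds, with the same noise, once the gradient is truncated, and one accuracy proof covers both versions. For the initialization, we replace the spectral representation formula by an elementary inequality for singular value shrinkage, valid on every data set. The same inequality removes the signal strength from the cost of privacy, up to logarithmic factors.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dwork2006} limits what an estimator can reveal about a single observation. For low-rank matrix estimation, one wants its cost to grow with the number of free parameters rather than the number of entries. \citet{zha2024} proposed a two-stage method for this purpose: a private spectral initialization, followed by DP-RGrad. This paper gives a simpler proof of the main guarantee for that method, Theorem 3 of \citet{zha2024}, and a simpler construction of the initialization that the theorem requires.

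\paragraph{Trace regression model} The data $Z=\{(X_i,y_i)\}_{i=1}^n$ satisfy
\begin{equation}\label{model}
y_i=\ip{X_i}{M}+\xi_i,\qquad \ip{X}{M}=\operatorname{Tr}(X^\top M),
\end{equation}
where $M\in\RR^{d_1\times d_2}$ has rank $r$, and the $\xi_i$ are i.i.d.\ $N(0,\sigma_\xi^2)$ and independent of the $X_i$. All accuracy statements refer to \eqref{model} under the following assumption. The privacy statements hold for arbitrary data.

\begin{assum}[Gaussian design]
The vectors $\operatorname{vec}(X_i)\sim N(0,\Lambda_i)$ are independent. The $\Lambda_i$ are known and satisfy $C_lI\preceq\Lambda_i\preceq C_uI$ for constants $C_l,C_u>0$.
\end{assum}

\paragraph{Differential privacy} Two data sets are neighbours if they differ in one observation. An algorithm $A$ is $(\eps,\delta)$-DP, for $\eps>0$ and $0<\delta<1$, if $\PP(A(Z)\in Q)\le e^\eps\,\PP(A(Z')\in Q)+\delta$ for all neighbours $Z,Z'$ and all measurable $Q$. Post-processing preserves this property, and the parameters add under adaptive composition \citep[Proposition 2.1 and Theorem B.1]{dwork2014}.

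\paragraph{Gaussian mechanism} Suppose that $f$ has sensitivity at most $\Delta$, meaning that $\|f(Z)-f(Z')\|_F\le\Delta$ for all neighbours. If $0<\eps<1$, then adding independent $N(0,2\Delta^2\eps^{-2}\log(1.25/\delta))$ variables to the entries of $f(Z)$ is $(\eps,\delta)$-DP \citep[Theorem A.1]{dwork2014}.

\paragraph{Notations} We put
\[
d=(d_1+d_2)\vee\log n .
\]
Theorem 3 of \citet{zha2024} assumes $d_1+d_2>\log n$, in which case $d=d_1+d_2$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, padded with zeros, and $\SVDr(A)$ keeps the first $r$ terms of its singular value decomposition. We write $\sigma_j=\sigma_j(M)$, $\kappa=\sigma_1/\sigma_r$ and $\kappa_\xi=\sigma_\xi/\sigma_r$. Each $\Lambda_i$ acts on matrices through vectorization. Let
\[
\calS_k=\{A:\operatorname{rank}A\le k,\ \|A\|_F\le1\},\qquad \|H\|_{(k)}=\sup_{A\in\calS_k}\ip HA .
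\]
Then $\|H\|_{(1)}=\|H\|$ and $\|H\|_{(k)}\le\min\{\|H\|_F,\sqrt k\|H\|\}$. Constants $c,C,c_0,C_1,\dots$ depend only on $C_l$, $C_u$ and the step size $\eta$, and $\wt O$ hides logarithmic factors. As in \citet{zha2024}, tuning parameters are public and may be set using $\sigma_\xi$, $\sigma_1$ and $\sigma_r$.

\subsection{Main results}

Theorem \ref{thm:main} and Corollary \ref{cor:main} give the main theorem of \citet{zha2024}. From any initialization within $c_0\sigma_r$ of $M$, DP-RGrad reaches Frobenius error
\begin{equation}\label{rate}
\wt O\left(\sigma_\xi\sqrt{\frac{rd}{n}}+(\sigma_\xi+\sigma_r)\frac{rd}{n\eps}\right)
\end{equation}
in $O(\log n)$ steps. Theorem \ref{thm:init} and Corollary \ref{cor:init} supply such an initialization privately. For fixed $\eps$ they need $\wt O((\kappa^2r^2+\kappa_\xi^2r)d)$ observations, compared with $\wt O((\kappa^4r^2+\kappa^2\kappa_\xi^2r)d)$ in \citet{zha2024}. Corollary \ref{cor:restart} shows that repeating the initialization attains \eqref{rate} without the term $\sigma_r$.

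Three of the original assertions must be corrected, as Appendix \ref{app:counter} proves.
\begin{enumerate}
\item Without truncation, DP-RGrad is not private. We prove its error bound both with and without truncation, and its privacy with truncation.
\item The printed step size range $0<\eta<1$ is too wide when $C_u>2$. We allow every $0<\eta<2/C_u$, which includes the printed range whenever $C_u\le2$.
\item No private algorithm has the accuracy claimed for the initialization in Theorem 1 of \citet{zha2024}. The privacy term in our Theorem \ref{thm:init} has $d$ where that claim has $\sqrt d$. This does not affect \eqref{rate}.
\end{enumerate}
The minimax lower bounds of \citet{zha2024} are separate results, and we do not revisit them.

\subsection{Motivations and related works}

The only earlier proof of \eqref{rate} that we know is that of \citet{zha2024}. It imports a restricted isometry theorem, bounds for the measurement operator on tangent spaces, a matrix Bernstein inequality and a perturbation lemma for the truncated SVD. It then tracks the sensitivity along the trajectory, which calls for bounds on individual residuals at iterates that depend on the data. Its initialization follows \citet{cai2024} in expanding spectral projectors in the infinite series of \citet{xia2021} and comparing two expansions term by term.

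None of these steps is needed here. Under a Gaussian design, clipping a residual only rescales the expected gradient of that observation. So we never have to show that residuals are small, and one net argument handles the design, the noise and the clipping together. One identity controls both the tangent projection and the retraction. For the initialization, we privatize a globally Lipschitz function of the spectral estimate. Apart from the privacy facts above, the upper bounds use only the scalar Bernstein inequality, the volume bound for nets and textbook linear algebra.

The ingredients have precedents. Nets of low-rank matrices were used by \citet{candes2011}, and the curvature inequality in \eqref{curv} is due to \citet{wei2016}. The Gaussian identity behind \eqref{stein} is Stein's lemma; \citet{plan2016} use the same rescaling effect for nonlinear observations. Clipped or Huber gradients are standard in private regression \citep{varshney2022,avella2023,liu2023,bombari2025,chang2026}, and \citet{shen2023} study Riemannian methods with robust losses without privacy. Singular value shrinkage and its monotonicity are classical \citep{cai2010}. A threshold taken from the spectrum itself appears in the sketching method of \citet{liberty2013} and in the rank-one Lipschitz retraction of \citet{balan2015}, of which Lemma \ref{lem:shrink} is a rectangular rank-$r$ analogue. \citet{lebeda2024} use a similar subtraction for private histograms.

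Recent work treats neighbouring problems by other means. \citet{dorsi2025} privatize spectral projectors after privately estimating the spectral gap. \citet{dungler2026} refine a private PCA estimate in a tangent space, and \citet{chen2026} obtain pure privacy for structured problems by sampling sketches of convex relaxations.

\subsection{Organization}
Section \ref{sec:init} treats the initialization and Section \ref{sec:upper} treats DP-RGrad. Section \ref{sec:disc} removes the term $\sigma_r$. Appendices \ref{app:init} to \ref{app:tech} contain the proofs of the theorems and lemmas, and Appendix \ref{app:counter} justifies the corrections.

\section{DP-initialization}\label{sec:init}

\subsection{Algorithm for DP-initialization}

The average of the matrices $y_i\Lambda_i^{-1}X_i$ is unbiased for $M$. A typical $X_i$ has Frobenius norm of order $\sqrt{d_1d_2}$ but spectral norm of order at most $\sqrt d$. To calibrate the noise to the smaller quantity, we shrink the average first. For a singular value decomposition $A=\sum_j\sigma_j(A)u_jv_j^\top$ and $\lambda\ge0$, define
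\[
S_\lambda(A)=\sum_j(\sigma_j(A)-\lambda)_+\,u_jv_j^\top,\qquad F_r(A)=S_{\sigma_{r+1}(A)}(A).
\]

\begin{algorithm}[ht]
\caption{Private initialization by shrinkage}\label{alg:init}
\begin{algorithmic}
\State \textbf{Input}: data $Z$; covariances $\Lambda_i$; rank $r$; scale $\tau>0$; privacy parameters $\eps,\delta$.
\State Set $K=60\tau\sqrt{C_l^{-1}d\log n}$ and $s_0=\dfrac{6\sqrt rK}{n\eps}\sqrt{2\log(1.25/\delta)}$.
\State Compute $L_i=y_i\Lambda_i^{-1}X_i$ and $\what L=n^{-1}\sum_{i=1}^nL_i\,\II(\|L_i\|\le K)$.
\State Draw $N\in\RR^{d_1\times d_2}$ with i.i.d.\ $N(0,s_0^2)$ entries.
\State \textbf{Return}: $\wt M_0=\SVDr\big(F_r(\what L)+N\big)$.
\end{algorithmic}
\end{algorithm}

\subsection{A shrinkage inequality}

The next lemma is the whole sensitivity analysis. It assumes no spectral gap, not even between the $r$-th and $(r+1)$-th singular values, and so it applies to worst-case data.

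\begin{lem}\label{lem:shrink}
For all $A,A'\in\RR^{d_1\times d_2}$, we have $\|F_r(A)-F_r(A')\|_F\le3\sqrt r\,\|A-A'\|$.
\end{lem}

\subsection{Privacy and utility guarantees of the initialization}

\begin{thm}\label{thm:init}
For $0<\eps<1$, Algorithm \ref{alg:init} is $(\eps,\delta)$-DP. If $\operatorname{rank}M\le r$, $\tau\ge\sigma_\xi+\sqrt{C_u}\|M\|_F$ and $n\ge16d$, then with probability at least $1-n^{-10}$,
\[
\frac{\|\wt M_0-M\|_F}{\sqrt{2r}}\le\|\wt M_0-M\|\le C\tau\left(\sqrt{\frac dn}+\frac{\sqrt r\,d}{n\eps}\sqrt{\log n\,\log(1.25/\delta)}\right).
\]
\end{thm}

Lemma \ref{lem:shrink} and Theorem \ref{thm:init} are proved in Appendix \ref{app:init}. Since $\|M\|_F\le\sqrt r\sigma_1$, substitution gives the following corollary.

\begin{cor}\label{cor:init}
Fix $c_0\in(0,1)$, and let $0<\eps<1$ and $\tau=\sigma_\xi+\sqrt{C_ur}\,\sigma_1$. There is a constant $C$, depending also on $c_0$, such that if
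\[
n\ge Crd\,\max\left\{\frac{\tau^2}{\sigma_r^2},\ \frac{\tau}{\sigma_r}\,\frac{\sqrt{\log n\,\log(1.25/\delta)}}{\eps}\right\},
\]
then $\|\wt M_0-M\|_F\le\sqrt{2r}\|\wt M_0-M\|\le c_0\sigma_r$ with probability at least $1-n^{-10}$.
\end{cor}

\section{Upper bounds with differential privacy}\label{sec:upper}

Let $Y=U_Y\Sigma_YV_Y^\top$ have rank at most $r$, where $U_Y$ and $V_Y$ each have $r$ orthonormal columns. If $Y=\SVDr(W)$, we take these columns to be the retained singular vectors of $W$. The normal and tangent projections at $Y$ are the orthogonal projections
\[
\calP_Y^\perp H=(I-U_YU_Y^\top)H(I-V_YV_Y^\top),\qquad \calP_YH=H-\calP_Y^\perp H .
\]
Since $\calP_YH$ has rank at most $2r$ and $\|\calP_YH\|_F^2=\ip H{\calP_YH}$,
\begin{equation}\label{proj}
\|\calP_YH\|_F\le\|H\|_{(2r)}\le\sqrt{2r}\,\|H\|.
\end{equation}
Let $\psi_b(z)=\max\{-b,\min\{z,b\}\}$. With $b=B=\infty$, Algorithm \ref{alg:rgrad} is exactly the DP-RGrad of \citet{zha2024}.

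\begin{algorithm}[ht]
\caption{DP-RGrad with optional truncation}\label{alg:rgrad}
\begin{algorithmic}
\State \textbf{Input}: data $Z$; initialization $M_0$ of rank at most $r$; step size $\eta$; number of steps $T$; levels $b,B\in(0,\infty]$; sensitivity parameter $\Delta>0$; privacy parameters $\eps,\delta$.
\State Set $s=\Delta T\eps^{-1}\sqrt{2\log(1.25T/\delta)}$.
\For{$t=0,\dots,T-1$}
\State $G_t=n^{-1}\sum_{i=1}^n\psi_b\big(\ip{X_i}{M_t}-y_i\big)\,X_i\,\II(\|X_i\|\le B)$.
\State Draw $N_t\in\RR^{d_1\times d_2}$ with i.i.d.\ $N(0,s^2)$ entries.
\State $M_{t+1}=\SVDr\big(M_t-\eta\calP_{M_t}G_t+\calP_{M_t}N_t\big)$.
\EndFor
\State \textbf{Return}: $M_T$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Fix $0<\eta<2/C_u$. There are constants $c_0,c_1,\rho\in(0,1)$ and $C$ for which Algorithm \ref{alg:rgrad} has the following properties.
\begin{enumerate}
\item[(a)] If $M_0$ is $(\eps,\delta)$-DP, $0<\eps<T$ and $\Delta\ge2\sqrt{2r}\,\eta bB/n$, then $M_T$ is $(2\eps,2\delta)$-DP.
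\item[(b)] Let $b\ge\sigma_\xi+\sqrt{C_u}\sigma_r$ and $B\ge12\sqrt{C_ud}$, with infinite values allowed. Suppose that $T\le n$, $n\ge Crd$ and
\[
\nu:=\sigma_\xi\sqrt{rd/n}+s\sqrt{rd}\le c_1\sigma_r .
\]
With probability at least $1-e^{-10d}$, simultaneously for all initializations with $\|M_0-M\|_F\le c_0\sigma_r$,
\[
\|M_t-M\|_F\le\rho^t\sigma_r+C\nu\qquad(0\le t\le T).
\]
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:main}. Because (b) is uniform in $M_0$, the initialization may depend on the same data in any way. The parameter choices of \citet{zha2024} now give Theorem 3 of that paper.

\begin{cor}\label{cor:main}
Fix $0<\eta<2/C_u$. Let $T=\lceil(1-\rho)^{-1}\log n\rceil$ and $0<\eps<T$, and put
\[
\Delta=34\,\frac\eta n\,(\sigma_\xi+\sqrt{C_u}\sigma_r)\sqrt{C_urd\log n},\qquad
\ell=\log^{3/2}n\,\log^{1/2}\Big(\frac{1.25\log n}{\delta}\Big).
\]
Take either $b=B=\infty$, or $b=\sigma_\xi+\sqrt{C_u}\sigma_r$ and $B=12\sqrt{C_ud}$. Suppose that
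\[
n\ge Crd\,\max\{1,\ \kappa_\xi^2,\ (1+\kappa_\xi)\ell/\eps\}
\]
for a sufficiently large constant $C$. With probability at least $1-e^{-10d}$, every initialization with $\|M_0-M\|_F\le c_0\sigma_r$ leads to
\begin{equation}\label{final}
\|M_T-M\|_F\le C\sigma_\xi\sqrt{\frac{rd}n}+C(\sigma_\xi+\sigma_r)\frac{rd}{n\eps}\,\ell .
\end{equation}
With the finite levels $b,B$ and an $(\eps,\delta)$-DP initialization, $M_T$ is $(2\eps,2\delta)$-DP.
\end{cor}

\begin{proof}
Part (a) applies because $24\sqrt2<34$ and $\log n\ge1$. The definition of $s$ gives $s\sqrt{rd}\le C'(\sigma_\xi+\sigma_r)rd\,\ell/(n\eps)$, so the sample size condition implies the hypotheses of (b). Finally, $\rho^T\sigma_r\le\sigma_r/n\le\sigma_rT/(n\eps)$, which the second term of \eqref{final} absorbs.
\end{proof}

The second term of \eqref{final} is the one in \citet{zha2024}. The first is smaller by a factor $\log^{1/2}(d_1+d_2)$, and the failure probability is smaller as well. The condition $\eps<T$ says that the budget $\eps/T$ of each step lies in the range of the Gaussian mechanism, on which the original proof also relies.

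\section{Discussion}\label{sec:disc}

The lower bounds stated by \citet{zha2024} have order $\sigma_\xi\sqrt{rd/n}+\sigma_\xi rd/(n\eps)$. That paper removes the extra term $\sigma_r$ in \eqref{rate} only under a weaker notion of privacy, which does not protect the $X_i$. Theorem \ref{thm:init} removes it under the standard notion. The theorem does not involve $\sigma_r$, so it can be applied repeatedly to the remaining error. Lowering the clipping level as an estimate improves is a known device in private regression \citep{varshney2022,liu2023}.

\begin{cor}\label{cor:restart}
Let $0<\eps<1$, and let $R_0\ge\|M\|_F$ be known. For an integer $1\le J\le n$, put
\[
m=\lfloor n/J\rfloor,\qquad \gamma=\sqrt{\frac{rd}m}+\frac{rd}{m\eps}\sqrt{\log m\,\log(1.25/\delta)} .
\]
If $\gamma\le c$, then $J$ calls to Algorithm \ref{alg:init} produce an $(\eps,\delta)$-DP matrix $Y_J$ with $\|Y_J-M\|_F\le2^{-J}R_0+C\sigma_\xi\gamma$ with probability at least $1-Jm^{-10}$.
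\end{cor}

\begin{proof}
Form disjoint batches of size $m$, numbered $0,\dots,J-1$. Set $Y_0=0$ and $R_{j+1}=R_j/2+C'\sigma_\xi\gamma$. Given $Y_j$, of rank at most $r$, the pairs $(X_i,y_i-\ip{X_i}{Y_j})$ in batch $j$ follow \eqref{model} with the matrix $M-Y_j$. Run Algorithm \ref{alg:init} on them with rank $2r$ and scale $\tau_j=\sigma_\xi+\sqrt{C_u}R_j$. Call the output $D_j$, and set $Y_{j+1}=\SVDr(Y_j+D_j)$.

If $\|Y_j-M\|_F\le R_j$, then Theorem \ref{thm:init} gives, with conditional probability at least $1-m^{-10}$,
\[
\|Y_{j+1}-M\|_F\le2\|Y_j+D_j-M\|_F\le C'\gamma\tau_j\le R_{j+1},
\]
for a suitable $C'$ and small enough $c$. Induction gives the error bound. Each observation enters at most one call. That call is $(\eps,\delta)$-DP given the earlier ones, and the later calls are post-processing.
\end{proof}

For $\sigma_\xi>0$, take $J=\lceil\log_2(2+nR_0/\sigma_\xi)\rceil$. The error is then $\wt O(\sigma_\xi\sqrt{rd/n}+\sigma_\xi rd/(n\eps))$ once $n$ exceeds $rd/\eps$ by logarithmic factors. The signal enters only through $J$. Thus, if one only wants an efficient private estimator with the rate \eqref{rate} up to such factors, Theorem \ref{thm:init} already suffices.

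\appendix

\section{Proof of Theorem \ref{thm:init}}\label{app:init}

Part 1 records two standard tools, which are also used for Theorem \ref{thm:main}. Part 2 proves privacy and Part 3 proves accuracy.

\subsection{Part 1: two standard tools}

The first tool is Bernstein's inequality \citep[Lemma 2.7.7, Exercise 2.7.10 and Corollary 2.8.3]{vershynin2018}. Let $w_1,\dots,w_n$ be independent with $|w_i|\le|z_iz_i'|$, where $z_i,z_i'$ are centred Gaussian variables, possibly dependent, with standard deviations at most $v,v'$. There is an absolute constant $C_B\ge1$ such that
\begin{equation}\label{bern}
\PP\left(\Big|\frac1n\sum_{i=1}^n(w_i-\EE w_i)\Big|>C_Bvv'\sqrt{x/n}\right)\le2e^{-x}\qquad(0<x\le n).
\end{equation}
The second tool is the usual net lemma. For completeness it is proved in Appendix \ref{app:tech}.

\begin{lem}\label{lem:net}
For $0<\theta\le1/4$, the set $\calS_k$ contains a $\theta$-net $\calN$ in the Frobenius norm with $|\calN|\le(5/\theta)^{kd}$. For every seminorm $f$ and all $A,A'$ of rank at most $k$,
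\begin{equation}\label{net}
f(A-A')\le2\|A-A'\|_F\sup_{\calS_k}f,\qquad \sup_{\calS_k}f\le2\max_{\calN}f .
\end{equation}
In particular, if $\operatorname{vec}(W)$ is centred Gaussian with covariance at most $v^2I$, then
\begin{equation}\label{gauss}
\PP\big(\|W\|>12v\sqrt d\big)\le e^{-12d}.
\end{equation}
\end{lem}

\subsection{Part 2: privacy}

\begin{proof}[Proof of Lemma \ref{lem:shrink}]
By symmetry, assume that $\lambda=\sigma_{r+1}(A)\ge\sigma_{r+1}(A')$. Then $Y=S_\lambda(A)=F_r(A)$ and $Y'=S_\lambda(A')$ both have rank at most $r$. The remainders $D=A-Y$ and $D'=A'-Y'$ have spectral norm at most $\lambda$, so
\[
\ip YD=\lambda\|Y\|_*\ge\ip Y{D'},\qquad \ip{Y'}{D'}=\lambda\|Y'\|_*\ge\ip{Y'}D .
\]
Adding these gives $\ip{Y-Y'}{D-D'}\ge0$. Hence
\[
\|Y-Y'\|_F^2\le\ip{Y-Y'}{A-A'}\le\sqrt{2r}\,\|Y-Y'\|_F\,\|A-A'\| .
\]
Next, $F_r(A')-Y'$ has at most $r$ nonzero singular values. Each is at most $\lambda-\sigma_{r+1}(A')$, which is at most $\|A-A'\|$ by Weyl's inequality. Therefore $\|F_r(A)-F_r(A')\|_F\le(\sqrt{2r}+\sqrt r)\|A-A'\|$.
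\end{proof}

Replacing one observation changes $\what L$ by at most $2K/n$ in the spectral norm. By Lemma \ref{lem:shrink}, $F_r(\what L)$ has sensitivity at most $6\sqrt rK/n$. The Gaussian mechanism and post-processing show that $\wt M_0$ is $(\eps,\delta)$-DP.

\subsection{Part 3: accuracy}

The response $y_i$ is centred Gaussian with standard deviation at most $\tau$. The matrix $\Lambda_i^{-1}X_i$ is centred Gaussian with covariance at most $C_l^{-1}I$, and $\EE L_i=M$. Apply \eqref{bern} with $x=16d$ to $w_i=\ip{L_i}A$, for each $A$ in a $1/4$-net of $\calS_1$ of size at most $20^d$. By \eqref{net},
\[
\Big\|\frac1n\sum_iL_i-M\Big\|\le C\tau\sqrt{d/n}
\]
except with probability $2\cdot20^de^{-16d}\le e^{-12d}$. We also require
\[
\max_i|y_i|\le5\tau\sqrt{\log n},\qquad \max_i\|\Lambda_i^{-1}X_i\|\le12\sqrt{d/C_l},\qquad \|N\|\le12s_0\sqrt d .
\]
By the Gaussian tail bound and \eqref{gauss}, the total failure probability is at most $2n^{-11.5}+(n+2)e^{-12d}\le n^{-10}$. When these bounds hold, no $L_i$ is discarded.

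Since $M$ has rank at most $r$, we have $\|F_r(\what L)-\what L\|=\sigma_{r+1}(\what L)\le\|\what L-M\|$. Also, $\SVDr$ is a best rank-$r$ approximation in the spectral norm. Thus
\[
\|\wt M_0-M\|\le2\|F_r(\what L)+N-M\|\le4\|\what L-M\|+2\|N\| .
\]
Substituting the bounds above gives the spectral estimate. The Frobenius estimate follows from $\operatorname{rank}(\wt M_0-M)\le2r$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Part 1 shows that a gradient step contracts. Part 2 shows that projecting and retracting lose little. Part 3 iterates.

\subsection{Part 1: the gradient step}

Define $g(E)=n^{-1}\sum_i\psi_b(\ip{X_i}E-\xi_i)X_i$. If $\|X_i\|\le B$ for all $i$, then $G_t=g(M_t-M)$.

\begin{lem}\label{lem:step}
There are constants $q\in(0,1)$, $C$ and $C_1$ with the following property. Fix $R>0$ and $b\in[\sigma_\xi+\sqrt{C_u}R,\infty]$. If $n\ge Crd$, then with probability at least $1-e^{-12d}$,
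\[
\sup_{E\in R\calS_{2r}}\|E-\eta g(E)\|_{(2r)}\le qR+C_1\sigma_\xi\sqrt{rd/n}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: the mean.} Fix a nonzero $E\in R\calS_{2r}$ and put $z_i=\ip{X_i}E-\xi_i$. Joint Gaussianity gives $\EE[X_i\mid z_i]=z_i\Lambda_iE/\operatorname{Var}(z_i)$. Integration by parts gives $\EE[z_i\psi_b(z_i)]=\operatorname{Var}(z_i)\PP(|z_i|\le b)$. Hence
\begin{equation}\label{stein}
\EE g(E)=\Big(\frac1n\sum_i\PP(|z_i|\le b)\,\Lambda_i\Big)E .
\end{equation}
The standard deviation of $z_i$ is at most $\sigma_\xi+\sqrt{C_u}R\le b$, so each probability is at least $1/2$. The symmetric operator in parentheses therefore has its spectrum in $[C_l/2,C_u]$, and
\begin{equation}\label{mean}
\|E-\eta\EE g(E)\|_F\le q_0R,\qquad q_0:=\max\{1-\eta C_l/2,\ \eta C_u-1\}\in(0,1).
\end{equation}
This also holds for $E=0$, because $\EE g(0)=0$.

\emph{Step 2: the net.} Put $\theta=(1-q_0)/138$, and let $\calN$ be the $\theta$-net of $\calS_{2r}$ from Lemma \ref{lem:net}. Let $x=(4\log(5/\theta)+13)rd$ and $\alpha=C_B\sqrt{x/n}$. Choose $C$ so that $n\ge Crd$ implies $\alpha\le\theta$, and hence $x\le n$. Consider the seminorm $f(A)=(n^{-1}\sum_i\ip{X_i}A^2)^{1/2}$. Since $|\psi_b(z)|\le|z|$, inequality \eqref{bern} gives
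\[
|\ip{g(E')-\EE g(E')}A|\le\alpha\sqrt{C_u}\,(\sigma_\xi+\sqrt{C_u}R),\qquad f(A)^2\le(1+\alpha)C_u\le4C_u
\]
for all $E'\in R\calN$ and $A\in\calN$, except with probability $4|\calN|^2e^{-x}\le e^{-12d}$. On this event, \eqref{net} gives $\sup_{\calS_{2r}}f\le4\sqrt{C_u}$. Together with \eqref{mean}, $\alpha\le\theta$ and $\eta C_u<2$, it also gives
\begin{equation}\label{onnet}
\|E'-\eta g(E')\|_{(2r)}\le(q_0+4\theta)R+2\eta\alpha\sqrt{C_u}\,\sigma_\xi\qquad(E'\in R\calN).
\end{equation}

\emph{Step 3: off the net.} Given $E\in R\calS_{2r}$, choose $E'\in R\calN$ with $\|E-E'\|_F\le\theta R$. The function $\psi_b$ is $1$-Lipschitz. By Cauchy--Schwarz and \eqref{net}, every $A\in\calS_{2r}$ satisfies
\[
\ip{g(E)-g(E')}A\le f(E-E')f(A)\le32C_u\theta R .
\]
Replacing $E'$ by $E$ in \eqref{onnet} therefore costs at most $(1+32\eta C_u)\theta R\le65\theta R$. The lemma follows with $q=q_0+69\theta=(1+q_0)/2$.
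\end{proof}

\subsection{Part 2: projection and retraction}

\begin{lem}\label{lem:geom}
Let $0<c\le1$ and $\operatorname{rank}Y\le r$. Suppose that $\|Y-M\|_F\le R\le c\sigma_r$ and $\|\calP_Y(Y-M+H)\|_F\le a\le c\sigma_r$. Then
\[
\|\SVDr(Y+\calP_YH)-M\|_F\le(1+8c)(a+cR).
\]
\end{lem}

\begin{proof}
The pseudoinverse $M^\dagger$ satisfies $M=MM^\dagger M$ and $\|M^\dagger\|=1/\sigma_r$. The projection $\calP_Y^\perp$ annihilates any product that begins or ends with $Y$. So for \emph{every} $Y$ of rank at most $r$,
\begin{equation}\label{curv}
\calP_Y^\perp M=\calP_Y^\perp\big[(Y-M)M^\dagger(Y-M)\big],\qquad\text{whence}\qquad \|\calP_Y^\perp M\|_F\le\frac{\|Y-M\|_F^2}{\sigma_r}.
\end{equation}
Put $W=Y+\calP_YH$, $Y'=\SVDr(W)$ and $w=\|W-M\|_F$. Since $\calP_YY=Y$ and $\calP_{Y'}W=Y'$,
\[
W-M=\calP_Y(Y-M+H)-\calP_Y^\perp M,\qquad Y'-M=\calP_{Y'}(W-M)-\calP_{Y'}^\perp M .
\]
The first equality and \eqref{curv} give $w\le a+cR\le2c\sigma_r$. As $Y'$ is a best rank-$r$ approximation of $W$, we have $\|Y'-M\|_F\le2w$. The second equality and \eqref{curv}, applied to $Y'$, improve this to $\|Y'-M\|_F\le w+4w^2/\sigma_r\le(1+8c)w$.
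\end{proof}

\subsection{Part 3: the iteration}

\emph{Step 1: privacy.} Fix $M_t$. By \eqref{proj}, replacing one observation changes $-\eta\calP_{M_t}G_t$ by at most $2\sqrt{2r}\,\eta bB/n\le\Delta$ in the Frobenius norm. So $-\eta\calP_{M_t}G_t+N_t$ is $(\eps/T,\delta/T)$-DP, and $M_{t+1}$ is obtained from it by post-processing. Composing the $T$ steps with the initialization proves (a).

\emph{Step 2: the good event.} Choose $0<c_0\le1/8$ so that $\rho:=(1+8c_0)(q+c_0)<1$. Put $C_2=C_1\vee17$ and $c_1=(1-\rho)c_0/(2C_2)$, and define deterministic radii
\[
R_0=c_0\sigma_r,\qquad R_{t+1}=\rho R_t+2C_2\nu .
\]
Since $\nu\le c_1\sigma_r$, every $R_t$ is at most $c_0\sigma_r$. In particular, $b\ge\sigma_\xi+\sqrt{C_u}R_t$. Consider the event that Lemma \ref{lem:step} holds at the radii $R_0,\dots,R_{T-1}$, that $\|X_i\|\le12\sqrt{C_ud}$ for all $i$, and that $\|N_t\|\le12s\sqrt d$ for all $t<T$. This event does not involve $M_0$. By \eqref{gauss} and $T\le n\le e^d$, it fails with probability at most $(n+2T)e^{-12d}\le e^{-10d}$.

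\emph{Step 3: induction.} On this event, suppose that $E=M_t-M$ satisfies $\|E\|_F\le R_t$, as it does for $t=0$. Then $E\in R_t\calS_{2r}$ and $G_t=g(E)$. By \eqref{proj} and Lemma \ref{lem:step},
\[
\|\calP_{M_t}(E-\eta G_t+N_t)\|_F\le\|E-\eta g(E)\|_{(2r)}+\sqrt{2r}\|N_t\|\le qR_t+C_2\nu\le R_{t+1}\le c_0\sigma_r .
\]
Lemma \ref{lem:geom}, with $Y=M_t$ and $H=-\eta G_t+N_t$, now gives
\[
\|M_{t+1}-M\|_F\le(1+8c_0)\big((q+c_0)R_t+C_2\nu\big)\le R_{t+1}.
\]
Hence $\|M_t-M\|_F\le R_t\le\rho^t\sigma_r+2C_2\nu/(1-\rho)$ for all $t\le T$, which is (b). \qed

\section{Proof of the technical lemma}\label{app:tech}

\begin{proof}[Proof of Lemma \ref{lem:net}]
The set $\calS_k$ consists of the products $PQ$ with $P\in\RR^{d_1\times k}$, $\|P\|\le1$, and $Q\in\RR^{k\times d_2}$, $\|Q\|_F\le1$. By comparing volumes, the unit ball of any $m$-dimensional normed space contains a $\theta/2$-net of size at most $(1+4/\theta)^m$. Take such nets for $P$ and for $Q$. Their products form the required $\calN$.

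The matrix $A-A'$ has rank at most $2k$. Splitting its singular value decomposition writes it as a sum of two elements of $\|A-A'\|_F\,\calS_k$, which proves the first inequality in \eqref{net}. It follows that $\sup_{\calS_k}f\le\max_\calN f+2\theta\sup_{\calS_k}f$, which proves the second. For \eqref{gauss}, take $k=1$, $\theta=1/4$ and $f(A)=|\ip WA|$. The probability that $\max_\calN f>6v\sqrt d$ is at most $2\cdot20^de^{-18d}\le e^{-12d}$.
\end{proof}

\section{Why the corrections are necessary}\label{app:counter}

This appendix is not used in the proofs above. Throughout it $d_2=r=1$, so matrices are vectors and both $\calP_Y$ and $\SVDr$ are the identity. With $H=n^{-1}\sum_iX_iX_i^\top$, untruncated DP-RGrad reads
\[
M_{t+1}=(I-\eta H)M_t+\frac\eta n\sum_iy_iX_i+N_t .
\]

\paragraph{Truncation} Take a constant $M_0$, which is private, and a design with $X_1\ne0$ and $\|\eta H\|<1$. The output is Gaussian, and its covariance does not depend on $y_1$. Its mean is affine in $y_1$, with slope $\eta n^{-1}\sum_{t<T}(I-\eta H)^tX_1\ne0$. Letting $y_1\to\infty$ violates $(\eps,\delta)$-DP for every $\eps$ and every $\delta<1$.

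\paragraph{Step size} Let $\Lambda_i=C_uI$, $\eta C_u>2$, $\sigma_\xi=0$, $\sigma_1=1$ and $n=d_1^2\to\infty$, with $\eps,\delta$ fixed. Take a constant $M_0$ at distance $c_0/2$ from $M$. With probability tending to one, every eigenvalue of $I-\eta H$ is below $-1$. Given such a design, $M_T-M$ equals $(I-\eta H)^T(M_0-M)$ plus symmetric noise. So its norm is at least $c_0/2$ with conditional probability at least $1/2$, whereas \eqref{rate} tends to zero.

\paragraph{Accuracy of the initialization} The proof of Lemma 5 in \citet{zha2024} omits a factor $\sqrt{d_1+d_2}$ when bounding $\|\Lambda_i^{-1}X_i\|$. The resulting error bound is out of reach for every private algorithm, as the following instance of the score attack of \citet{cai2023} shows.

Let $\Lambda_i=I$ and $\sigma_\xi=1$, and let $M$ be uniform on the unit sphere of $\RR^{d_1}$. Let $\what M$ be $(\eps,\delta)$-DP with $\eps\le1$ and with values in the unit ball. Put $\Pi=I-MM^\top$ and $\phi(M)=\EE[\what M\mid M]$. The divergence theorem on the sphere, followed by differentiation of the Gaussian likelihood, gives
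\[
(d_1-1)\,\EE\ip{\what M}M=\EE\operatorname{Tr}\big(\Pi\,D\phi(M)\big)=\sum_i\EE h_i(\what M),\qquad h_i(u):=\ip{\Pi u}{\xi_iX_i}.
\]
Let $\what M'$ be the output when observation $i$ is replaced by an independent copy. Then $\EE h_i(\what M')=0$ and $\EE|h_i(\what M')|\le1$. Condition on $M$ and on both data sets, and apply the privacy inequalities to the positive and negative parts of $h_i$. These are bounded by $\|\xi_iX_i\|$ on the unit ball, so
\[
\EE h_i(\what M)\le\EE h_i(\what M')+(e^\eps-1)\EE|h_i(\what M')|+2\delta\,\EE\|\xi_iX_i\|\le2\eps+2\delta\sqrt{d_1}.
\]
For $n=d_1^2$, $\eps=d_1^{-5/4}$ and $\delta=n^{-2}$, it follows that $\EE\ip{\what M}M\le Cd_1^{-1/4}$.

For these parameters, Theorem 1 of \citet{zha2024} asserts error $o(1)$ with probability at least $1-e^{-1}-10^{-20}-o(1)>0.6$, uniformly over the sphere. Projecting such an estimator onto the unit ball would give $\EE\ip{\what M}M\ge0.2-o(1)$, a contradiction.

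\end{document}
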